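# Doubling the Lifetime of a Sensor Network: The Approximation Threshold Is 7/8

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Set $(k,\alpha)$-Cover problem of Deshpande, Khuller, Malekian and Toossi. Each sensor may be active in $\alpha$ of $k$ time slots, which extends its life by a factor $\ell=k/\alpha$. The objective is average coverage, and there are no capacity constraints.

For $\ell=2$ and unrestricted $\alpha$, we show that the approximation threshold is exactly $7/8$. Every larger ratio is NP-hard to achieve once $\alpha$ is a large enough constant, even if each region has at most three sensors. A randomized polynomial time algorithm achieves $7/8-\epsilon$ for every $\alpha$ and for regions of all sizes. This algorithm only alternates between two sets of sensors. It follows that, at $\ell=2$, repeated activations improve coverage by a factor of at most $8/7$, and we show that this factor is tight.

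For every integer $\ell\ge3$, the Unique Games Conjecture rules out any ratio above $1-(1-1/\ell)^{\ell+1}$ for large $\alpha$. We match this bound up to an additive $o(1/\ell)+O(1/\sqrt\alpha)$.

## 1 Introduction

A sensor network lasts longer if its sensors take turns, but some regions may then go unmonitored for part of the time. We ask how much coverage an efficient algorithm can keep for a prescribed increase in lifetime.

An instance consists of a set $V$ of sensors and a list $E$ of regions. We identify a region with the nonempty set $A\subseteq V$ of sensors that can monitor it. A *$(k,\alpha)$-schedule* is a sequence $S_1,\dots,S_k\subseteq V$ in which each sensor appears at most $\alpha$ times. Its *coverage* is the fraction of pairs $(A,c)\in E\times[k]$ with $A\cap S_c\ne\emptyset$. Let $\mathrm{OPT}(k,\alpha)$ be the largest possible coverage. The case $\alpha=1$ is Set $k$-Cover.

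Battery life depends on the ratio $\ell=k/\alpha$, which we call the *lifetime*. Throughout, $\ell\ge2$ is an integer, $p=1/\ell$, and
$$\mathrm{OPT}^*(\ell)=\sup_\alpha \mathrm{OPT}(\ell\alpha,\alpha).$$

Deshpande et al. [6] introduced the parameter $\alpha$, gave a $(1-1/e)$-approximation, and measured the effect of $\alpha$ experimentally. For Set $k$-Cover they also proposed a semidefinite program (SDP) with a constraint for each Hamilton path in each region. They expected it to give better worst case bounds for large regions, but left its analysis open. We show that a strengthening of this SDP is optimal for their $(k,\alpha)$ problem at lifetime two.

**Outline of Contributions:**

In Section 3 we replace Hamilton paths by spanning trees. We then prove a Gaussian inequality that reduces the analysis of arbitrary regions to estimates in one or two real variables.

In Section 4 we compute a $(2,1)$-schedule with expected coverage at least $(7/8-\epsilon)\mathrm{OPT}^*(2)$. The proof needs no computer verification. We also show that the infimum of $\mathrm{OPT}(2,1)/\mathrm{OPT}^*(2)$ is exactly $7/8$.

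In Section 5 we prove the lower bounds. Unless P = NP, no ratio above $7/8$ holds for all $\alpha$ at lifetime two. Thus an efficient algorithm gains nothing in the worst case from having more than two distinct slots. For general $\ell$ we obtain the bound $1-(1-1/\ell)^{\ell+1}$ under the Unique Games Conjecture. Both bounds also apply to the capacitated problem of [6], which contains ours.

In Section 6 we show that, for large $\alpha$, the latter bound is correct up to $o(1/\ell)$ as $\ell\to\infty$.

## 2 Prior Work

Abrams, Goel and Plotkin [1] showed that a random partition approximates Set $k$-Cover within $1-1/e$. They derived a hardness bound of $15/16$, with $k=2$, from Håstad's theorem on set splitting [9]. At lifetime $\ell$, choosing slots at random as in [1, 6] has ratio $1-(1-1/\ell)^\ell$. To our knowledge, the best bounds for lifetime two and unrestricted $\alpha$ were therefore $3/4$ and $15/16$.

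Set 2-Cover is closely related to Max Set Splitting. Algorithms for that problem compete only with $\mathrm{OPT}(2,1)$, which can be smaller than $\mathrm{OPT}^*(2)$. Our rounding for $\ell=2$ is a random hyperplane followed by independent flips, as used for set splitting by Andersson and Engebretsen [2]. Karloff and Zwick [11] obtained $7/8$ for Max 3-SAT. Allowing constraints of all sizes is a real difficulty in such problems: under the Unique Games Conjecture, Max NAE-SAT has no $7/8$-approximation [4].

Up to scaling, $\mathrm{OPT}^*(2)$ is the configuration LP for two bidders with the same coverage valuation. For two general submodular bidders, Feige and Vondrák [8] placed the integrality ratio between $13/17$ and $5/6$. Theorem 2 determines it for identical coverage valuations.

The spanning tree bound on a union of events is due to Hunter [10]. Our lower bounds use Håstad's three-query test [9], layered Label Cover in the style of Dinur et al. [7], and the pairwise independence method of Austrin and Mossel [3]. Two features of scheduling need additional care. There are no negated variables, and a satisfiable instance must supply many good slots that share the load evenly.

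## 3 Direct SDP approach

We use a unit vector $v_i$ for each sensor and a number $u_A$ for each region. Put $d_{ij}=1-v_i\cdot v_j$. The program maximizes $\frac1{|E|}\sum_A u_A$ subject to
$$v_i\cdot v_j\ge-\frac1{\ell-1},\qquad u_A\le1,\qquad u_A\le p+p(1-p)\sum_{ij\in\mathcal T}d_{ij}.$$
The last constraint is imposed for every spanning tree $\mathcal T$ of the complete graph on $A$. Keeping only Hamilton paths and dropping $u_A\le1$ gives the relaxation in [6], up to scaling. A minimum spanning tree computation separates our constraints, so the program can be solved to any fixed accuracy in polynomial time.

**Lemma 1.** *The SDP value is at least $\mathrm{OPT}^*(\ell)$.*

*Proof.* Take a schedule and give its slots the uniform measure $\mu$. We may assume that each sensor $i$ is active on a set $I_i$ of measure exactly $p$. Let
$$v_i=\frac{1_{I_i}-p}{\sqrt{p(1-p)}}\in L^2(\mu).$$
Then $p(1-p)d_{ij}=\mu(I_i\setminus I_j)\le p$, which gives the first constraint. Set $u_A=\mu(\bigcup_{i\in A}I_i)$. Root $\mathcal T$ and form this union with parents before children. The root contributes $p$, and a child $i$ of $j$ adds at most $\mu(I_i\setminus I_j)$. □

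Our roundings draw a centered Gaussian vector $(g_i)$ with covariances $v_i\cdot v_j$. Each sensor is then independently inactive with probability $h(g_i)$, where $h:\mathbb R\to(0,1]$ is nondecreasing. Region $A$ is missed with probability $\mathbb E\prod_{i\in A}h(g_i)$.

We use two classical inequalities.

- *Slepian's inequality* [16]. With variances fixed, $\mathbb E\prod_i h(g_i)$ does not decrease when covariances increase. This follows from the version for orthants by writing $h$ as a mixture of step functions.
- *The FKG inequality* (see [12]). Bounded nondecreasing functions are nonnegatively correlated under a log-supermodular density on $\mathbb R^n$.

**Definitions:** Fix a region $A$ and a minimum spanning tree $\mathcal T$ for the lengths $d_{ij}$. If its length exceeds $\ell$, scale its edge lengths down so that they sum to $\ell$. Call the resulting lengths $\delta_b$, for $b\in\mathcal T$, and their sum $L\le\ell$. Let $D_{ij}$ be the largest $\delta_b$ on the tree path from $i$ to $j$, with $D_{ii}=0$. The cycle property of minimum spanning trees and the SDP constraints give
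$$D_{ij}\le d_{ij},\qquad u_A\le p+(1-p)L/\ell. \tag{1}$$

Let $(B_t)_{0\le t\le T}$ be standard Brownian motion, and let $Y_t=\mathbb E[h(B_T)\mid B_t]$. This is a martingale, and $Y_t$ is a nondecreasing function of $B_t$. For any tree with edge lengths at most $T$, put
$$P_{\mathcal T}=\prod_{b\in\mathcal T}Y_{T-\delta_b}.$$

The next lemma replaces a whole tree by a single Brownian path.

**Lemma 2.** *Let $\mathcal T$ be any tree with edge lengths in $[0,T-t]$, and define $D$ from it as above. There is a centered Gaussian vector $\xi$ with covariances $T-t-D_{ij}$, and for every $x$,*
$$\mathbb E\prod_i h(x+\xi_i)\le\mathbb E[h(B_T)P_{\mathcal T}\mid B_t=x].$$

*Proof.* For one vertex there is equality. Otherwise, remove a longest edge $b$, leaving trees $\mathcal T_1,\mathcal T_2$, and put $t'=T-\delta_b$. Run one Brownian particle from time $t$ to time $t'$. From its position, continue recursively and independently for the two trees. The final positions have the required covariances.

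Condition on the position at time $t'$, and let $y$ be the corresponding value of $Y_{t'}$. Write $\widetilde{\mathbb E}$ for expectation over the remaining Brownian path, reweighted by $h(B_T)/y$. By induction, the conditional expectation of the product is at most
$$y^2\,\widetilde{\mathbb E}[P_{\mathcal T_1}]\,\widetilde{\mathbb E}[P_{\mathcal T_2}].$$
At the finitely many relevant times, the reweighted density is a product of factors $\exp(-c_j(x_{j+1}-x_j)^2)$ and functions of one variable. It is therefore log-supermodular. By FKG, the last expression is at most
$$y^2\,\widetilde{\mathbb E}[P_{\mathcal T_1}P_{\mathcal T_2}]=\mathbb E[h(B_T)P_{\mathcal T}\mid B_{t'}].$$
Now average over the position at time $t'$. □

For $0<\delta\le T$, define
$$G(\delta)=\mathbb E\big[Y_{T-\delta}^{\,1+\ell/\delta}\big].$$

**Lemma 3.** *Suppose all $\delta_b\le T$, and $(g'_i)_{i\in A}$ is a centered Gaussian vector with covariances $T-d_{ij}$. Then*
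$$\mathbb E\prod_{i\in A}h(g_i')\le Y_0^{\,1-L/\ell}\prod_{b:\,\delta_b>0}G(\delta_b)^{\delta_b/\ell}.$$

*Proof.* By (1), Slepian's inequality and Lemma 2, the left side is at most $\mathbb E[h(B_T)P_{\mathcal T}]$. Discard the factors with $\delta_b=0$. Apply Hölder's inequality with exponents $\ell/\delta_b$ to the measure with density $h(B_T)$, whose total mass is $Y_0$. Finally, use $\mathbb E[h(B_T)Y_t^\lambda]=\mathbb E[Y_t^{1+\lambda}]$. □

## 4 Analysis for $\ell=2$

The algorithm splits the SDP vectors into two slots by a random hyperplane. It then moves each sensor to the other slot, independently, with probability $(1-\gamma)/2$, where $\gamma=\sqrt{3/5}$. Repeating these two slots $\alpha$ times gives a $(2\alpha,\alpha)$-schedule.

**Theorem 1.** *Each region $A$ is covered in each slot with probability at least $\frac78u_A$. Hence, for every $\epsilon>0$ and every $\alpha$, Set $(2\alpha,\alpha)$-Cover has a randomized polynomial time $(7/8-\epsilon)$-approximation.*

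The two slots are symmetric, so we analyze one. Take $T=1$ and $h(x)=(1+\gamma\operatorname{sign}x)/2$. Write $Y_t=(1+M_t)/2$. Then $M_t$ is a martingale and an odd nondecreasing function of $B_t$, with $|M_t|\le\gamma$. The formula for the correlation of two Gaussian signs gives
$$\mathbb E M_t^2=F(t):=\frac6{5\pi}\arcsin t.$$
Put $a=(1+\gamma)/2$, so that $Y_t\le a$. For $x\ge0$, the exponential series gives
$$2^x\ge1+0.69x+0.24x^2,\qquad a^{-x}\ge1+0.119x. \tag{2}$$

We need two estimates. The first handles trees whose edges all have length at most 1. The second handles a longer edge, which corresponds to negative correlation.

**Lemma 4.** *If $0\le t<1$ and $n=1+2/(1-t)$, then $\mathbb E Y_t^n\le1/8$.*

*Proof.* Abbreviate $M=M_t$ and $F=F(t)$. Since $M$ is symmetric and $M^4\le0.6M^2$,
$$\mathbb E(1+M)^3=1+3F,\qquad \mathbb E(1+M)^4\le1+6.6F,\qquad \mathbb E(1+M)^5\le1+13F.$$
Put $x=n-3$, so that $t=x/(x+2)$. We must show $\mathbb E(1+M)^n\le2^x$. The moment $\mathbb E(1+M)^\nu$ is convex in $\nu$, so we may interpolate linearly between the three bounds. Also, $F$ is convex and $F(1/2)=0.2$, so $F(t)\le0.4t$ for $t\le1/2$.

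*Case $0\le x\le1$.* Interpolation gives
$$\mathbb E(1+M)^n\le1+\frac{x(1.2+1.44x)}{x+2}.$$
By (2), it suffices to note that
$$(x+2)(0.69+0.24x)-(1.2+1.44x)=0.18-0.27x+0.24x^2>0.$$
The last inequality holds because the discriminant is negative.

*Case $1\le x\le2$.* Interpolation gives the bound $1+x(0.08+2.56x)/(x+2)$. This function is convex, with endpoint values $1.88$ and $3.6$. It is therefore at most $1.88+1.72z$, where $z=x-1$. By (2),
$$2^x-(1.88+1.72z)\ge0.12-0.34z+0.48z^2>0,$$
again by the discriminant.

*Case $x\ge2$.* Put $y=n-5$, so that $1-t=2/(4+y)$. For $t\ge1/2$ we have $(1-t)F'(t)\le6/(5\pi\sqrt3)<0.221$. Thus
$$F(t)\le0.2+0.221\ln(1+y/4).$$
The tangent at $y=3$ gives $\ln(1+y/4)\le0.132+y/7$. Hence $1+13F\le3.98+0.42y\le4a^{-y}$, and
$$\mathbb E Y_t^n\le a^y\,\mathbb E Y_t^5\le a^y(1+13F)/32\le1/8.\qquad\square$$

**Lemma 5.** *If $0\le s\le t<1$ and $n=1+(1-s)/(1-t)$, then $\mathbb E[(1-Y_s)Y_t^n]\le1/8$.*

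*Proof.* The function $\delta\mapsto\arccos(1-\delta)$ is concave on $[0,1]$ and vanishes at 0. Therefore $\arccos t\ge(\arccos s)/(n-1)$, and
$$F(t)-F(s)\le0.6\,\frac{n-2}{n-1}. \tag{3}$$

Let $2\le\nu\le3$, and split $(1+z)^\nu$ on $(-1,1)$ into its even part $U$ and its odd part $W$. Since $\binom\nu{2j}\le0$ for $j\ge2$, we have $U(z)\le1+\binom\nu2z^2$.

Convexity gives $W'(z)\ge\nu$, so $W(z)-\nu z$ is odd and nondecreasing. The conditional expectation of $W(M_t)-\nu M_t$ given $B_s$ is then an odd nondecreasing function of $B_s$. Its product with $M_s$ is nonnegative. Thus $\mathbb E[M_sW(M_t)]\ge\nu\,\mathbb E[M_sM_t]=\nu F(s)$. By symmetry, and since $\binom\nu2\le\nu$,
$$\mathbb E[(1-M_s)(1+M_t)^\nu]=\mathbb E U(M_t)-\mathbb E[M_sW(M_t)]\le1+\binom\nu2\big(F(t)-F(s)\big). \tag{4}$$

If $n\le3$, take $\nu=n$ and put $x=n-2\in[0,1]$. By (3) and (2), the right side of (4) is at most $1+0.6x+0.3x^2\le2^x$. Dividing by $2^{n+1}$ proves the claim.

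If $n\ge3$, use $Y_t^n\le a^{n-3}Y_t^3$ and take $\nu=3$. This gives
$$\mathbb E[(1-Y_s)Y_t^n]\le\frac{a^{n-3}}{16}\Big(2.8-\frac{1.8}{n-1}\Big).$$
By (2), it suffices that $0.238(n-1)+1.8/(n-1)\ge1.276$. The left side is at least $2\sqrt{0.238\cdot1.8}>1.3$. □

*Proof of Theorem 1.* Let $m$ be the probability of missing $A$. By (1), $u_A\le1/2+L/4$, where $L\le2$.

Suppose first that all $\delta_b\le1$. Lemmas 3 and 4 and the weighted AM–GM inequality give
$$m\le(1/2)^{1-L/2}(1/8)^{L/2}\le\frac12-\frac{3L}{16}.$$
Hence $1-m\ge\frac12+\frac{3L}{16}\ge\frac78\big(\frac12+\frac L4\big)$.

Otherwise one edge has length $1+s$ with $0<s\le1$. Removing it leaves trees $\mathcal T_1,\mathcal T_2$ of total length $w(1-s)$, where $0\le w\le1$. If $s=1$, take $w=0$.

Let $B'$ equal $-B$ up to time $s$ and have independent increments afterwards. Primes below refer to $B'$. Start the processes of Lemma 2 for the two trees at time $s$, at positions $B_s$ and $-B_s$. The resulting covariances are $1-D_{ij}$ within each tree, and $-s=1-D_{ij}$ between them. Slepian's inequality and Lemma 2 give
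$$m\le\mathbb E\big[h(B_1)h(B_1')\,P_{\mathcal T_1}P'_{\mathcal T_2}\big].$$

The measure with density $h(B_1)h(B_1')$ has total mass $m_0=(1-F(s))/4$. Discard the edges of length zero, and apply Hölder's inequality to this measure with exponents $(1-s)/\delta_b$. Since $Y'_s=1-Y_s$, each resulting moment is the one in Lemma 5, with $t=1-\delta_b\ge s$. Therefore
$$m\le m_0^{1-w}(1/8)^w\le(1-w)m_0+w/8. \tag{5}$$

The tangent to $F$ at $\sqrt3/2$ is $0.4+\frac{12}{5\pi}(s-\sqrt3/2)$. Its slope is below $7/8$, and its value at $s=1$ exceeds $1/2$. By convexity, $F(s)\ge(7s-3)/8$ on $[0,1]$. Equivalently, $1-m_0\ge\frac78\cdot\frac{3+s}4$. Substituting in (5),
$$1-m\ge\frac78\Big((1-w)\frac{3+s}4+w\Big)=\frac78\Big(\frac12+\frac L4\Big).$$
The approximation guarantee follows from Lemma 1. □

### 4.1 Effect of $\alpha$

**Theorem 2.** *Every instance satisfies $\mathrm{OPT}(2,1)\ge\frac78\mathrm{OPT}^*(2)$. The constant is best possible, even when every region has three sensors and some schedule of lifetime two has full coverage.*

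*Proof.* For the inequality, apply Theorem 1 to an optimal SDP solution.

For tightness, let the sensors be the $n=2^r-1$ nonzero vectors of $\mathbb F_2^r$, and let the regions be the triples $\{x,y,x+y\}$ with $x\ne y$. Use one slot for each $z\in\mathbb F_2^r$, and activate $x$ in that slot when $x\cdot z=0$. Each sensor is active in half the slots, and every region is always covered.

Now partition the sensors into two slots. Every pair lies in exactly one of the $n(n-1)/6$ regions. A region meeting both slots contains two separated pairs, so there are at most $n^2/8$ such regions. Hence $\mathrm{OPT}(2,1)\le\frac78+\frac3{8(n-1)}$. □

## 5 Hardness of approximation

### 5.1 NP-hardness for $\ell=2$

**Theorem 3.** *Fix $\alpha\ge2$ and $\epsilon>0$ with $7/8+\epsilon<1-1/\sqrt\alpha$. For instances with at most three sensors per region, it is NP-hard to distinguish*
$$\mathrm{OPT}(2\alpha,\alpha)\ge1-1/\sqrt\alpha\qquad\text{from}\qquad\mathrm{OPT}^*(2)\le7/8+\epsilon.$$

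*Proof.* A Label Cover instance is a bipartite graph in which each edge $(u,w)$ carries a map from labels of $w$ to labels of $u$. For every $\omega>0$, with label sets of constant size, it is NP-hard to distinguish satisfiable instances from those in which at most an $\omega$ fraction of the edges can be satisfied [15].

*Layers.* Put $N=2\alpha$ and $J=2^H$, where $H$ is a constant chosen later. Draw an $N\times(J-1)$ array of independent uniform edges $(u_{c,s},w_{c,s})$. For $0\le j<J$, let $X_j$ be the array with entries $w_{c,s}$ for $s\le j$ and $u_{c,s}$ for $s>j$. The possible values of $X_j$ form layer $j$.

A label of $X_j$ consists of a row index $c$ and a label for each entry of that row. For $i<j$, the edge maps give a map $\pi$ from labels of $X_j$ to labels of $X_i$ that preserves $c$.

In the satisfiable case, each row gives a labeling of all layers that respects every $\pi$. These $N$ labelings differ at every vertex.

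In the other case, any labelings of layers $i<j$ agree under $\pi$ with probability at most $N\omega$. Indeed, fix $c$ and condition on all edges except the one in position $(c,j)$. Then $X_i$ depends only on $u_{c,j}$, and $X_j$ only on $w_{c,j}$. Agreement in row $c$ satisfies that edge, so it has probability at most $\omega$.

*The instance.* There is a sensor $(X,x)$ for every vertex $X$ of every layer and every binary string $x$ indexed by the labels of $X$. Fix a rational $0<\eta\le0.4/\sqrt\alpha$, and generate a region as follows.

1. Draw the array of edges.
2. Choose a depth uniformly from $0,\dots,H-1$, and a uniform dyadic block of $\{0,\dots,J-1\}$ at that depth. Choose $i$ uniformly in its left half and, independently, $j$ uniformly in its right half.
3. Choose uniform strings $x$ for $X_i$ and $y$ for $X_j$. Put $z=\mathbf 1+x\circ\pi+y+\nu\pmod2$, where the bits of $\nu$ are independently 1 with probability $\eta$.
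4. Output $\{(X_i,x),(X_j,y),(X_j,z)\}$.

The probabilities have a common denominator of polynomial size. Repeating regions therefore gives an unweighted instance.

*Completeness.* In slot $c$, activate $(X,x)$ if $x$ is 1 at the $c$-th distinguished label of $X$. The three relevant bits of a region have odd sum with probability $1-\eta$.

Now keep only the first $\alpha$ activations of each sensor. Each of $x,y,z$ is uniform, so each of the three sensors originally has $\mathrm{Bin}(2\alpha,1/2)$ activations. Its expected excess over $\alpha$ is at most half the standard deviation, that is, $\frac12\sqrt{\alpha/2}$. The coverage is thus at least
$$1-\eta-\frac3{4\sqrt{2\alpha}}\ge1-\frac1{\sqrt\alpha}.$$

*Soundness.* Take any schedule of lifetime two and a uniformly random slot. Let $f_j(x)\in\{0,1\}$ indicate that $(X_j,x)$ is inactive, and put $m_j=\mathbb E_xf_j(x)$. For a set $\beta$ of labels, let $\pi_2(\beta)$ consist of the labels with an odd number of preimages in $\beta$. By Fourier expansion, the probability of missing the region is
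$$\mathbb E\sum_\beta(2\eta-1)^{|\beta|}\,\hat f_i(\pi_2(\beta))\,\hat f_j(\beta)^2. \tag{6}$$

If $\pi_2(\beta)=\emptyset$, then $|\beta|$ is even and the term is nonnegative. These terms therefore contribute at least $\mathbb E[m_im_j^2]$, the term of $\beta=\emptyset$.

Let $m_-$ and $m_+$ be the averages of the sequence $(m_0,\dots,m_{J-1})$ over the left and right halves of the chosen block. For a fixed slot and array, the averages over nested random dyadic blocks form a martingale in $[0,1]$. Its increments are $\pm(m_--m_+)/2$, and their expected squares sum to at most $1/4$. Hence $\mathbb E|m_--m_+|\le H^{-1/2}$. Every sensor is inactive at least half the time, so $\mathbb E m_+\ge1/2$. By Jensen's inequality,
$$\mathbb E[m_im_j^2]\ge\mathbb E[m_-m_+^2]\ge\mathbb E m_+^3-H^{-1/2}\ge\tfrac18-H^{-1/2}.$$

For the remaining terms, let each vertex choose a set $\beta$ with probability equal to its squared Fourier coefficient, and then a uniform label in $\beta$. If no nonempty set is chosen, it uses any label. The agreement bound gives
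$$\mathbb E\sum_{\pi_2(\beta)\ne\emptyset}\frac{\hat f_i(\pi_2(\beta))^2\hat f_j(\beta)^2}{|\beta|}\le N\omega.$$
We have $(1-2\eta)^{2|\beta|}\le1/(4\eta|\beta|)$ and $\sum_\beta\hat f_j(\beta)^2\le1$. By Cauchy–Schwarz, the remaining terms of (6) total at most $\sqrt{N\omega/(4\eta)}$ in absolute value. Taking $H$ large and $\omega$ small makes (6) at least $1/8-\epsilon$. □

### 5.2 General lifetime

Put $\rho_\ell=1-(1-1/\ell)^{\ell+1}$, so that $\rho_2=7/8$.

**Theorem 4.** *Assume the Unique Games Conjecture. Fix $\ell$, $\alpha$ and $\epsilon>0$ with $\rho_\ell+\epsilon<1-1/\sqrt\alpha$. For instances with at most $\ell+1$ sensors per region, it is NP-hard to distinguish $\mathrm{OPT}(\ell\alpha,\alpha)\ge1-1/\sqrt\alpha$ from $\mathrm{OPT}^*(\ell)\le\rho_\ell+\epsilon$.*

We use a theorem of Mossel [14], in the form applied in [3]. Let $\mu$ be a pairwise independent distribution of full support on $\{0,1\}^d$, with equal marginals. For every $\epsilon'>0$ there are $\tau,D>0$ with the following property. If $g:\{0,1\}^n\to[0,1]$ has all degree-at-most-$D$ influences at most $\tau$, then
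$$\Big|\mathbb E_{\mu^{\otimes n}}\prod_{j=1}^d g(x^j)-(\mathbb Eg)^d\Big|\le\epsilon'.$$

*Proof.* On $\{0,1\}^{\ell+1}$, give mass $p^2$ to the all-ones vector and mass $p(1-p)$ to each unit vector. This distribution is pairwise independent, has marginals $p$, and avoids zero. Obtain $\mu$ by mixing it with the product of its marginals, giving the product a small weight $\eta$.

The conjecture [13] states that, for every $\zeta>0$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$ in Label Cover with bijective maps. Put $N=\ell\alpha$. Form a new game whose vertices and edges are $N$-tuples of old ones. A label is an index $c$ together with a label of the $c$-th entry. As before, either there are $N$ everywhere distinct labelings of value at least $1-\zeta$, or the value is at most $N\zeta$.

Create a sensor $(w,x)$ for each right vertex $w$ and each binary string $x$ on its labels. To generate a region, choose a left vertex $u$ in proportion to its degree, and independent incident edges $(u,w_j)$ with maps $\pi_j$, for $j=1,\dots,\ell+1$. Draw strings $x^1,\dots,x^{\ell+1}$ coordinatewise from $\mu$. The region consists of the sensors $(w_j,x^j\circ\pi_j)$.

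In the first case, use the $N$ labelings as slots and truncate as in Theorem 3. The uncovered fraction is at most
$$(\ell+1)\zeta+\eta+\frac{\ell+1}{2\ell\sqrt\alpha},$$
which is at most $1/\sqrt\alpha$ for small $\zeta$ and $\eta$.

In the second case, fix a slot. Let $f_w$ be the indicator of inactivity at $w$, and put $g_u(x)=\mathbb E_{w}f_w(x\circ\pi)$, averaging over the edges at $u$. The uncovered fraction is $\mathbb E\prod_jg_u(x^j)$.

Suppose $g_u$ has a coordinate of low-degree influence above $\tau$. By convexity, the corresponding coordinate of $f_w$ has low-degree influence at least $\tau/2$ for at least a $\tau/2$ fraction of the edges at $u$. Each $f_w$ has at most $2D/\tau$ such coordinates. Using these coordinates as labels shows that such vertices $u$ have total probability at most $4DN\zeta/\tau^2$. This is at most $\epsilon'$ for small $\zeta$.

The uncovered fraction is therefore at least $\mathbb E_u(\mathbb Eg_u)^{\ell+1}-2\epsilon'$. Average over the slots, apply Jensen's inequality, and take $\epsilon'=\epsilon/2$. The result is at least $(1-p)^{\ell+1}-\epsilon$. □

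## 6 Analysis for large $\ell$

**Theorem 5.** *Set $(\ell\alpha,\alpha)$-Cover has a randomized algorithm, polynomial in the instance size and in $\ell\alpha$, with ratio*
$$\big(\rho_\ell-o(1/\ell)\big)\Big(1-\frac1{2\sqrt\alpha}\Big).$$
*The term $o(1/\ell)$ depends only on $\ell$.*

To sample a slot, put $Q_i=e^{-\sqrt2g_i-1}$ and make sensor $i$ inactive with probability $e^{-qQ_i}$. Here $q$ is determined by $\mathbb Ee^{-qQ_i}=1-p$, so $q=p+e^2p^2/2+O(p^3)$. We sample $\ell\alpha$ independent slots. A sensor with more than $\alpha$ activations keeps $\alpha$ of them, chosen uniformly.

For the analysis, put $\sigma=1/(\ell-1)$ and $T=1+\sigma$, so that every $d_{ij}\le T$. We use Section 3 with
$$h(x)=\exp\big(-qe^{-\sqrt2x-T}\big).$$
Let $R_t=e^{-\sqrt2B_t-t}$, and for $0\le t<1$ let $\Psi(t)=\mathbb E\,e^{-R_t/(1-t)}$.

**Lemma 6.** *$\Psi(0)=1/e$, and $\Psi$ is strictly decreasing.*

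*Proof.* The first claim holds because $R_0=1$. Fix $0<t<1$. Put $\lambda=1/(1-t)$ and $Z(s)=\mathbb E[R_t^se^{-\lambda R_t}]$. Itô's formula gives $\Psi'(t)=\lambda^2(Z(2)-Z(1))$. Gaussian integration by parts gives
$$(\ln Z)'(s)=t(2s-1)-2t\lambda\,\frac{Z(s+1)}{Z(s)}.$$
The last ratio is nondecreasing in $s$, since $Z$ is log-convex. Integrating over $[1,2]$,
$$\ln\frac{Z(2)}{Z(1)}\le2t\Big(1-\lambda\frac{Z(2)}{Z(1)}\Big).$$
As $\lambda>1$, this is impossible if $Z(2)\ge Z(1)$. □

**Lemma 7.** *As $\ell\to\infty$,*
$$\bar G:=\sup_\delta G(\delta)\le\frac1e-\frac p{2e}+o(p).$$
*For each fixed $0<\eta<1$, moreover, $\limsup_\ell\sup_{\delta\le1-\eta}G(\delta)<1/e$.*

*Proof.* Fix $t_1<1$, and write $t=T-\delta$ and $\lambda=1/(1-t)$. The following estimates are uniform for $t\le t_1$. The event $R_t>\ell^{1/10}$ has probability $o(p)$. Outside it,
$$-\ln Y_t=qR_t-\tfrac12q^2(e^{2\delta}-1)R_t^2+O(p^3R_t^3).$$
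Also $1+\ell/\delta=\ell\lambda+1-\lambda^2+O(p)$. Multiplying and exponentiating gives
$$G(\delta)=\Psi(t)-pC(t)+o(p),$$
where
$$C(t)=\mathbb E\Big[e^{-\lambda R_t}\Big((1-\lambda^2)R_t+\tfrac\lambda2\big(e^2R_t-(e^{2-2t}-1)R_t^2\big)\Big)\Big].$$
The function $C$ is continuous, and $C(0)=1/(2e)$.

For $t>t_1$ and large $\ell$, we have $\delta\le2(1-t_1)$. Jensen's inequality then gives
$$G(\delta)\le\mathbb E\exp\Big(-\frac{q\ell R_T}{2(1-t_1)}\Big),$$
which is below $1/4$ if $t_1$ is close enough to 1. Both claims now follow from Lemma 6. □

*Proof of Theorem 5.* Fix a region. Put $w=L/\ell$, $u=p+(1-p)w$ and $S=q\sum_{i\in A}Q_i$. One sampled slot misses the region with probability $m=\mathbb Ee^{-S}$. We claim that $1-m\ge(\rho_\ell-o(p))u$, uniformly over regions and SDP solutions. If not, there are $\kappa>0$ and a sequence of examples with $\ell\to\infty$ such that
$$1-m<(\rho_\ell-\kappa p)u. \tag{7}$$

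Add the same independent $N(0,\sigma)$ variable to every $g_i$. The covariances become $T-d_{ij}$, and the product of the values of $h$ becomes $e^{-S\theta}$. Here $\theta$ is an independent lognormal variable with mean 1 and variance $e^{2\sigma}-1$. Jensen's inequality and Lemma 3 give
$$m\le m':=\mathbb Ee^{-S\theta}\le Y_0^{1-w}\prod_bG(\delta_b)^{\delta_b/\ell}\le Y_0^{1-w}\bar G^{\,w}. \tag{8}$$
Since $Y_0=1-p+o(p)$, the right side is at most $e^{-(1-o(1))u}$. The function $(1-e^{-u})/u$ is strictly decreasing, and $\rho_\ell\to1-1/e$. Thus (7) forces $u,w\to1$ and $m,m'\to1/e$.

We next show that $S\to1$ in probability. Fix $\eta>0$. By (8) and Lemma 7, the edges with $\delta_b\le1-\eta$ have total length $o(\ell)$. There are therefore at least $(1-o(1))\ell$ longer edges. Delete them, and choose $(1-o(1))\ell$ sensors from distinct components. By (1), their pairwise correlations are below $\eta$. Their contribution to $S$ has mean $1-o(1)$ and variance at most $e^{2\eta}-1+o(1)$. Since $\eta$ is arbitrary, $\Pr[S<1-\eta']\to0$ for every $\eta'>0$. Together with $\mathbb Ee^{-S}\to1/e$, this gives $S\to1$ in probability.

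The quantity $\mathbb E_\theta e^{-s\theta}-e^{-s}$ is nonnegative for all $s\ge0$. It equals $\sigma s^2e^{-s}+o(\sigma)$ uniformly on $[1/2,2]$. Hence $m\le m'-p/e+o(p)$. Now use (8), weighted AM–GM, and the expansion $\rho_\ell=1-1/e+3p/(2e)+O(p^2)$:
$$1-m\ge w(1-\bar G)+\frac pe-o(p)\ge w\rho_\ell-o(p).$$
Since $u=w+o(p)$, this contradicts (7) and proves the claim.

It remains to account for truncation. Condition on one sampled slot, and choose an active sensor for each region it covers. That sensor keeps the slot with probability
$$\mathbb E\min\Big(1,\frac\alpha{1+\mathrm{Bin}(\ell\alpha-1,p)}\Big)=\frac{\mathbb E\min(\mathrm{Bin}(\ell\alpha,p),\alpha)}\alpha\ge1-\frac1{2\sqrt\alpha}.$$
The theorem follows from (1) and Lemma 1, after solving the SDP and sampling to accuracy $o(p^2)$. □

## 7 Conclusions

At lifetime two, the constant $7/8$ answers two questions about Set $(k,\alpha)$-Cover. It is the approximation threshold for unrestricted $\alpha$, and it is the fraction of coverage that can always be kept by taking $\alpha=1$. The spanning tree version of the SDP in [6] attains it for regions of every size.

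For long lifetimes and $\alpha\to\infty$, the threshold under the Unique Games Conjecture is $1-\frac1e+\frac3{2e\ell}+o(1/\ell)$. We have not shown that it equals $\rho_\ell$ for each $\ell\ge3$. We also leave open the exact threshold for a fixed small $\alpha$, and whether $7/8$ can be attained with capacity constraints.
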